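\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts, amsthm, amsmath, amssymb}
\usepackage[hidelinks]{hyperref}
\usepackage{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\opt}{\operatorname{opt}}
\newcommand{\weak}{\operatorname{weak}}
\newcommand{\strong}{\operatorname{strong}}
\newcommand{\rand}{\operatorname{rand}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\x}{\mathbf x}

\begin{document}

\title{The exact price of bandit feedback for mistake-bounded online learning of permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that the number of mistakes needed to learn a large family of permutations depends, to first order, only on the size of the family. Suppose that in each round a learner guesses the relative order of $r$ entries of an unknown permutation from $F\subseteq S_n$, and is told only whether the guess was right. For every fixed $r\ge2$ and every $F$ with $\ln|F|/(n\ln\ln n)\to\infty$, the optimal number of mistakes is $(1-o(1))\ln|F|/\ln\frac{r!}{r!-1}$. The case $F=S_n$ proves a conjecture of Feng, Geneson, Lee, and Slettnes. In the same generality, we find the exact leading term for their comparison, selection, and relative position models, for full feedback, and for randomized learners. Thus in each model all large families pay the same price for bandit feedback.

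We then show that the threshold $n\ln\ln n$ is best possible for randomized learners. We also treat families defined by a long forbidden pattern, which lie below the threshold, and show that their mistake bounds are determined by the Stanley--Wilf limit of the pattern.
\end{abstract}

\section{Introduction}

In the mistake-bound model of online learning \cite{Littlestone}, an adversary holds a function $f$ from a known family $F$ and asks a learner a sequence of questions about it. Under strong reinforcement, the learner is shown the correct answer after each guess. Under weak reinforcement, or bandit feedback, it hears only \textit{yes} or \textit{no}. Let $\opt_{\strong}(F)$ and $\opt_{\weak}(F)$ be the numbers of mistakes under optimal play. The ratio $\opt_{\weak}(F)/\opt_{\strong}(F)$ is the \emph{price of bandit feedback} for $F$.

The largest possible price is well understood. When each question has $K$ possible answers, it is $(1+o(1))K\ln K$ for deterministic learners \cite{AL,DH,Long,Geneson} and $\Theta(K)$ for randomized learners \cite{FHMM}. There are similar results for rounds with several inputs \cite{FGLS,GT}. The lower bounds come from specially chosen families, such as linear maps over a finite field, and do not tell us the price for a given family.

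Feng, Geneson, Lee, and Slettnes \cite{FGLS} took up this question for families of permutations. In their \emph{order model}, the learner guesses the relative order of $f(x_1),\dots,f(x_r)$. The case $r=2$ is the classical problem of learning a total order \cite{GRS}. They proved that
\[
(1-o(1))\,(r-1)!\,n\log_r n\le \opt_{\weak}(S_n)\le r!\,n\ln n
\]
as $n\to\infty$ and then $r\to\infty$, and conjectured that the upper bound is asymptotically correct. They also introduced a \emph{comparison model} and a \emph{selection model}, where their bounds differ by factors of order $r$ and $\ln r$, and a \emph{relative position model}, where their bounds for $S_n$ match. We know of no later improvement of these bounds.

In Sections~\ref{section:upper}--\ref{section:main}, we prove the conjecture as a special case of a theorem about arbitrary families. Fix any of the four models and any $r$, and let $K$ be the number of possible answers to a question. We show that \emph{every} family $F\subseteq S_n$ with $\ln|F|/(n\ln\ln n)\to\infty$ satisfies
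\[
\opt_{\weak}(F)=(1-o(1))\frac{\ln|F|}{\ln\frac{K}{K-1}},\qquad \opt_{\strong}(F)=(1-o(1))\log_2|F|.
\]
We also find both leading terms for randomized learners. The price of bandit feedback therefore converges to an explicit constant that does not depend on the family. For large $K$, this constant is asymptotic to $K\ln2$ for deterministic learners and to $2K/\log_2K$ for randomized learners. The theorem applies to any model built from a statistic of sub-permutations that takes its $K$ values equally often.

The upper bounds come from counting. To match them, the adversary needs in almost every round a tuple of inputs whose possible orders are almost equally frequent among the permutations that remain. The remaining set is shaped by the learner, and need not contain such a tuple. In Section~\ref{section:pruning}, we show that the adversary can restore one by discarding permutations, and that over the whole game it needs to give up only a factor of $(\ln n)^{O(n)}$.

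Balanced tuples have been studied for linear extensions of posets. Koml\'os \cite{Komlos} found balanced pairs by a pigeonhole argument, Aires and Kahn \cite{AK} extended this to tuples, and Aires \cite{Aires} proved the Kahn--Saks conjecture on balanced pairs. Our sets have no such structure, even when $F=S_n$, and size alone does not guarantee even a balanced pair (see \cite[Section 2]{AK}). For arbitrary families, Raz \cite{Raz} and Cibulka and Kyn\v cl \cite{CK} found tuples on which every order occurs at least once, also by passing repeatedly to subfamilies. Fredman's theorem \cite{Fredman} that any $F$ can be sorted with $\log_2|F|+2n$ comparisons is a precedent for an answer that depends only on $|F|$. Our proof combines a pigeonhole argument with the known technique of removing correlations by conditioning on a few variables \cite{Montanari,RT}. The main new ingredient is a potential function whose decrease the learner cannot undo.

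In Section~\ref{section:threshold}, we use graphs of large girth to show that the hypothesis on $|F|$ is best possible. For randomized learners in the order model with $r$ large, it cannot be replaced by $\ln|F|\ge Bn\ln\ln n$ for any constant $B$. For deterministic learners we do not determine the exact threshold.

In Section~\ref{section:avoid}, we determine the mistake bounds for the permutations that avoid a long pattern. The bounds in \cite{FGLS} had been matched only for the identity pattern, and only up to a constant factor. Section~\ref{section:future} lists some open problems.

\section{Upper bounds for the permutation models}\label{section:upper}

Let $[n]=\{1,\dots,n\}$. For $f\in S_n$ and a tuple $\x=(x_1,\dots,x_s)$ of distinct inputs, the \emph{pattern} $f|_\x\in S_s$ is the permutation order-isomorphic to $(f(x_1),\dots,f(x_s))$. Families of permutations are always nonempty. We write $H$ for entropy, $I$ for mutual information, and $h(p)=-p\ln p-(1-p)\ln(1-p)$, all with natural logarithms. For the chain rule and the inequalities of Gibbs and Pinsker, see \cite{CT}.

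\begin{dfn}
Let $K\ge2$, and let $\phi:S_s\to[K]$ take each of its $K$ values equally often. A \emph{model} based on $\phi$ specifies for each $n$ a set of \emph{questions}, each of which is a function on $S_n$ with at most $K$ values. Up to renaming the answers, the questions must include $f\mapsto\phi(f|_\x)$ for every $s$-tuple $\x$ of distinct inputs.
\end{dfn}

The four models of \cite{FGLS} are of this form, with the following parameters. In the comparison model, $\phi$ compares $r$ disjoint pairs.
\begin{center}
\begin{tabular}{llcc}
model & the learner guesses & $s$ & $K$\\\hline
order & the pattern on $r$ inputs & $r$ & $r!$\\
comparison & the outcomes of $r$ comparisons & $2r$ & $2^r$\\
selection & which of $r$ inputs has the largest value & $r$ & $r$\\
relative position & the rank of one input among $r+1$ & $r+1$ & $r+1$
\end{tabular}
\end{center}

\begin{dfn}
Fix a model and a family $F\subseteq S_n$. We let $\opt_{\weak}(F)$ and $\opt_{\strong}(F)$ be the least numbers of mistakes that a deterministic learner can guarantee when the feedback is consistent with some $f\in F$.

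Against a randomized learner, the adversary secretly chooses $f\in F$, and then chooses each question after seeing the earlier guesses. With $T$ rounds, this is a finite zero-sum game whose payoff is the expected number of mistakes. We let $\opt^{\rand}_{\weak}(F)$ and $\opt^{\rand}_{\strong}(F)$ be the suprema over $T$ of the values of these games.
\end{dfn}

For $0<p<1$, let $\lambda(p)=(1-p)/h(p)$. This function is decreasing, since $h$ is strictly concave and $h(1)=0$. Define
\[
\kappa_{\weak}=\frac1{\ln\frac K{K-1}},\qquad \kappa_{\strong}=\frac1{\ln2},\qquad
\kappa^{\rand}_{\weak}=\lambda\Big(\frac1K\Big),\qquad \kappa^{\rand}_{\strong}=\lambda\Big(\frac12\Big)=\frac1{2\ln2}.
\]
A statement about $\opt$ and $\kappa$ without subscripts is asserted for each of the four matching pairs.

We begin with the learner's strategies, which are standard. The deterministic bounds are the halving arguments of \cite{Littlestone,FGLS}. The randomized weak bound appears in \cite{FHMM} without the factor $1-1/K$.

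\begin{thm}\label{theorem:upper}
In every model, $\opt(F)\le\kappa\ln|F|$ for all $F\subseteq S_n$.
\end{thm}

\begin{proof}
A deterministic learner gives the most common answer among the permutations consistent with the feedback so far. A mistake multiplies their number by at most $1-1/K$ under weak reinforcement, and by at most $1/2$ under strong reinforcement. At least one permutation always remains, which gives the two deterministic bounds.

For the randomized bounds, the minimax theorem lets us fix a mixed strategy for the adversary. In each round, condition on the history up to and including the current guess. The feedback is then a function of $f$. By the chain rule, the expected sum of the conditional entropies of the feedback is at most $H(f)\le\ln|F|$. It suffices to show that in each round the probability of a mistake is at most $\kappa$ times this entropy.

The learner gives the most likely answer, whose probability is some $p\ge1/K$. We may assume $p<1$. Weak feedback has entropy $h(p)$, and $1-p\le\lambda(1/K)h(p)$. Strong feedback has entropy at least $\max(h(p),\ln(1/p))$. We have $h(p)\ge2(1-p)\ln2$ when $p\ge1/2$, and $\ln(1/p)\ge2(1-p)\ln2$ when $p\le1/2$.
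\end{proof}

\section{Bounds on the cost of pruning}\label{section:pruning}

In this section, we bound how much the adversary must discard in order to keep a good question available. Fix $s\ge2$ and $0<\epsilon<1/2$, and put
\[
J=\lceil4s^2/\epsilon\rceil\ge32 .
\]
Probabilities and entropies \emph{in} a set $W\subseteq S_n$ refer to a uniformly random $f\in W$.

\begin{dfn}
A set $W\subseteq S_n$ is \emph{balanced} if there is an $s$-tuple $\x$ such that the distribution of $f|_\x$ in $W$ is within total variation distance $\epsilon$ of the uniform distribution on $S_s$. We call such an $\x$ a \emph{balanced tuple} for $W$.
\end{dfn}

\begin{dfn}
The \emph{pruning game} starts from a set $V\subseteq S_n$. On each turn, the \emph{opponent} either ends the game or replaces the current set by an unbalanced subset $W$ with $|W|\ge2$, possibly the whole set. The \emph{pruner} must then replace $W$ by a nonempty proper subset $W'$, and pays $1+\ln(|W|/|W'|)$. Let $\Psi(V)$ be the total payment when the opponent maximizes it and the pruner minimizes it.
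\end{dfn}

The game is finite, and $\Psi(V)=0$ when $|V|=1$. Every opening move from a subset of $V$ is also an opening move from $V$, so
\begin{equation}\label{eq:monotone}
\Psi(V')\le\Psi(V)\qquad\text{whenever }V'\subseteq V.
\end{equation}
If $V$ is unbalanced and $|V|\ge2$, then the opponent may open with $V$ itself. Hence there is a nonempty proper subset $V'$ of $V$ with
\begin{equation}\label{eq:prune}
1+\ln\frac{|V|}{|V'|}\le\Psi(V)-\Psi(V').
\end{equation}

We will show that $\Psi(S_n)$ is only $O(n\ln\ln n)$, although $\ln|S_n|$ has order $n\ln n$. The pruner determines the values $f(x)$ one digit at a time, in a large base.

\begin{dfn}
Let $U\subseteq[n]$ and $q\ge2$. Maps $z_x:W\to[q]$ for $x\in U$ are \emph{$q$-ary digits} on $W$ if $z_x(f)<z_y(f)$ implies $f(x)<f(y)$. For $P\subseteq U$, we write $z_P=(z_x)_{x\in P}$.
\end{dfn}

The first lemma shows that if many digits are spread out and there is still no balanced tuple, then a few of the digits carry a lot of information about the others.

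\begin{lem}\label{lemma:information}
Let $W$ be unbalanced, and let $(z_x)_{x\in O}$ be $q$-ary digits on $W$ with $m=|O|\ge q^{3J}$. Suppose that each digit takes each value with probability less than $1/J$. Then there is a set $P\subseteq O$ of size $s-1$ such that
\[
\sum_{x\in O}I(z_x;z_P)\ge mq^{-2J}.
\]
\end{lem}

\begin{proof}
Let $G_x(a)=\PP(z_x\le a)$. The \emph{type} of $x$ is the list of the quantiles $\min\{a:G_x(a)\ge j/J\}$ for $1\le j\le J-1$. If $x$ and $y$ have the same type, then $|G_x(a)-G_y(a)|\le1/J$ for all $a$. There are at most $q^J$ types, so some set $A\subseteq O$ of inputs of one type has $|A|\ge mq^{-J}\ge2s$.

Take any tuple $\x=(x_1,\dots,x_s)$ of distinct elements of $A$. Let $u_1,\dots,u_s$ be independent and uniform on $(0,1)$, and put $z_i'=\min\{a:G_{x_i}(a)\ge u_i\}$. The $z_i'$ are independent, and $z_i'$ has the same distribution as $z_{x_i}$. Since every value has probability less than $1/J$, we have $G_{x_i}(z_i')<u_i+1/J$. If $u_k\ge u_i+2/J$, it follows that
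\[
G_{x_k}(z_i')\le G_{x_i}(z_i')+\frac1J<u_k,
\]
and so $z_i'<z_k'$. The probability that some two of the $u_i$ are within $2/J$ of each other is at most $\binom s2\cdot4/J\le\epsilon/2$. Outside this event, the $z_i'$ are distinct and in the same order as the $u_i$.

Suppose that $(z_{x_1},\dots,z_{x_s})$ were within total variation distance $\epsilon/2$ of $(z_1',\dots,z_s')$. Then we could couple $f$ with $(u_1,\dots,u_s)$ so that, with probability at least $1-\epsilon$, the pattern $f|_\x$ equals the pattern of $(u_1,\dots,u_s)$. The latter pattern is uniform, so $W$ would be balanced.

The distance therefore exceeds $\epsilon/2$. By Pinsker's inequality and the chain rule,
\[
\frac{\epsilon^2}2\le\sum_{i=2}^sI(z_{x_i};z_{x_1},\dots,z_{x_{i-1}})\le\sum_{x\in R}I(z_x;z_{R\setminus\{x\}}),\qquad R=\{x_1,\dots,x_s\}.
\]
This holds for every $s$-subset $R$ of $A$. So the average of $I(z_x;z_P)$, over all $(s-1)$-subsets $P$ of $A$ and all $x\in A\setminus P$, is at least $\epsilon^2/(2s)$. For some $P$ we get
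\[
\sum_{x\in A\setminus P}I(z_x;z_P)\ge\frac{|A|}2\cdot\frac{\epsilon^2}{2s}\ge mq^{-J}J^{-2}\ge mq^{-2J}.\qedhere
\]
\end{proof}

Fixing $z_P$ lowers the total entropy of the digits on average. This is not yet enough, since the opponent could raise the entropy again by passing to a subset. In the next proof the pruner makes the decrease permanent.

\begin{lem}\label{lemma:digits}
Let $(z_x)_{x\in U}$ be $q$-ary digits on the current set. The pruner can play so as to pay at most
\[
(2+\ln J)|U|+q^{4J}
\]
in total until all of these digits are constant on the current set or the game ends.
\end{lem}

\begin{proof}
For a nonempty subset $W$ of the current set, define
\[
\Phi(W)=\inf_{(p_x)}\ \max_{f\in W}\ \sum_{x\in U}\ln\frac1{p_x(z_x(f))},
\]
where each $p_x$ ranges over the probability distributions on $[q]$. We have $0\le\Phi(W)\le|U|\ln q$, and $\Phi$ cannot increase when either player passes to a subset. Bounding the maximum from below by the average and applying Gibbs' inequality gives
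\begin{equation}\label{eq:gibbs}
\Phi(W)\ge\sum_{x\in U}H(z_x),
\end{equation}
where the entropies are taken in $W$.

Suppose that the opponent presents $W$. Call a digit \emph{open} if it is not constant on $W$, and let $m\ge1$ be the number of open digits. The pruner uses the first of the following cases that applies.

\emph{Case 1: some open digit takes some value with probability at least $1/J$.} The pruner keeps the permutations with that value and pays at most $1+\ln J$. This happens at most $|U|$ times.

\emph{Case 2: $m<q^{3J}$.} The pruner keeps the permutations with the most common value of $z_U$ and pays at most $1+q^{3J}\ln q\le q^{4J}$. This happens at most once.

\emph{Case 3: otherwise.} Apply Lemma~\ref{lemma:information} to the open digits to obtain $P$. Put $g=mq^{-2J}\ge q^J$ and $E=\sum_{x\in U}H(z_x)\le m\ln q$. For $f\in W$, let
\[
\ell(f)=\sum_{x\in U}\ln\frac1{\PP\big(z_x=z_x(f)\,\big|\,z_P=z_P(f)\big)}.
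\]
Then $\ell\ge0$, and its mean is $\sum_xH(z_x\mid z_P)\le E-g$. By Markov's inequality,
\[
\PP\Big(\ell\le E-\frac g2\Big)\ge1-\frac{E-g}{E-g/2}\ge\frac g{2E}\ge\frac1{2q^{2J}\ln q}.
\]
Among the permutations with $\ell\le E-g/2$, let $W'$ consist of those with the most common value of $z_P$. Since $z_P$ is constant on $W'$, the conditional distributions in the definition of $\ell$ are the same for all $f\in W'$. Taking them as the $p_x$ and using \eqref{eq:gibbs}, we obtain
\[
\Phi(W')\le E-\frac g2\le\Phi(W)-\frac{q^J}2.
\]
In particular $W'\ne W$. The pruner plays $W'$ and pays at most $1+\ln(2q^{2J+s-1}\ln q)\le3J\ln q$.

Since $\Phi$ never increases, Case 3 occurs at most $2|U|q^{-J}\ln q$ times. Its total cost is at most $6J(\ln q)^2q^{-J}|U|\le|U|$. Adding the three cases proves the lemma.
\end{proof}

Say that $V$ is \emph{resolved at scale $b$} if $\lceil f(x)/2^b\rceil$ is constant on $V$ for each $x\in[n]$.

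\begin{thm}\label{theorem:pruning}
Let $n\ge3$. If $V\subseteq S_n$ is resolved at scale $b$, where $2\le b\le\lceil\log_2n\rceil$, then $\Psi(V)=O(J\ln J\cdot n\ln b)$. In particular,
\[
\Psi(F)=O(J\ln J\cdot n\ln\ln n)\qquad\text{for all }F\subseteq S_n.
\]
The implied constants are absolute.
\end{thm}

\begin{proof}
Suppose that $b\ge4J$. Put $d=\lfloor b/(4J)\rfloor$ and $q=2^d$, so that $q^{4J}\le2^b$. The values are divided into $\lceil n/2^b\rceil$ consecutive intervals of length $2^b$, the last of which may extend past $n$. For each interval, the set $U$ of inputs mapped into it is the same for all permutations in the current set. Divide the interval into $q$ equal subintervals, and for $x\in U$ let $z_x(f)$ be the index of the subinterval containing $f(x)$. These are $q$-ary digits.

The pruner applies Lemma~\ref{lemma:digits} to the intervals one after another, passing over any whose digits are already constant. This stage costs at most
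\[
(2+\ln J)n+\lceil n/2^b\rceil2^b\le(5+\ln J)n,
\]
and afterwards the current set is resolved at scale $b-d\le(1-\frac1{8J})b$.

After at most $1+8J\ln b$ stages, the scale is less than $4J$. At most $2^{4Jn}$ permutations then remain, and the pruner keeps one of them at a cost of at most $1+4Jn$. This proves the first bound. The second follows because every family is resolved at scale $\lceil\log_2n\rceil$.
\end{proof}

\section{Comparing $\opt_{\weak}(F)$ to $\opt_{\strong}(F)$ for large families}\label{section:main}

\subsection{Lower Bounds}

Fix a model based on $\phi:S_s\to[K]$, and define $\Psi$ using this $s$ and some $\epsilon<1/2$. Both adversary strategies below track the quantity $\ln|V|-\Psi(V)$ for a shrinking set $V$. The first has a parameter $t$, which is needed only when $K$ grows with $n$.

\begin{thm}\label{theorem:detlower}
For every $F\subseteq S_n$ and every positive integer $t$ with $t/K+\epsilon<1$,
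\[
\opt_{\weak}(F)\ge\frac{t\,\big(\ln|F|-\Psi(F)\big)}{-\ln(1-t/K-\epsilon)}.
\]
\end{thm}

\begin{proof}
The adversary maintains a nonempty set $V\subseteq F$ of permutations consistent with its feedback. It starts from $V=F$ and continues as long as $|V|\ge2$.

If $V$ has a balanced tuple $\x$, the adversary asks for $\phi(f|_\x)$ in $t$ consecutive rounds and says \textit{no} each time. It then deletes the permutations whose answer was guessed, which form at most a $t/K+\epsilon$ fraction of $V$. By \eqref{eq:monotone}, the quantity $\ln|V|-\Psi(V)$ falls by at most $-\ln(1-t/K-\epsilon)$.

If $V$ is unbalanced, the adversary replaces it by the set $V'$ in \eqref{eq:prune}, and $\ln|V|-\Psi(V)$ does not fall. The bound follows because this quantity is $0$ when $|V|=1$.
\end{proof}

Against a randomized learner, the adversary has committed to $f$ and cannot simply discard permutations. Instead it reveals whether $f$ would have been discarded.

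\begin{thm}\label{theorem:randlower}
If $\epsilon<1/K$, then for every $F\subseteq S_n$,
\[
\opt^{\rand}_{\weak}(F)\ge\lambda\Big(\frac1K+\epsilon\Big)\big(\ln|F|-\Psi(F)\big).
\]
\end{thm}

\begin{proof}
The adversary draws $f$ uniformly from $F$. It will give some free hints, which can only help the learner. As we are specifying one mixed strategy, it is enough to consider deterministic learners. Let $V$ be the set of permutations in $F$ consistent with the feedback and hints so far. Given the history, $f$ is uniform on $V$. The adversary proceeds as follows while $|V|\ge2$.

If $V$ has a balanced tuple $\x$, the adversary asks for $\phi(f|_\x)$. The guess is correct with some probability $p$, where $0<p\le1/K+\epsilon<1$. The expected decrease in $\ln|V|$ is $h(p)$, and $\Psi(V)$ does not increase. The probability of a mistake is $1-p\ge\lambda(1/K+\epsilon)h(p)$.

If $V$ is unbalanced, the adversary announces whether $f$ lies in the set $V'$ in \eqref{eq:prune}. With $\rho=|V'|/|V|$, the expected decrease in $\ln|V|$ is
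\[
h(\rho)\le\rho\Big(1+\ln\frac1\rho\Big)\le\rho\big(\Psi(V)-\Psi(V')\big).
\]
By \eqref{eq:monotone}, the expected decrease in $\Psi(V)$ is at least as large.

In both kinds of step, the expected number of mistakes is at least $\lambda(1/K+\epsilon)$ times the expected decrease in $\ln|V|-\Psi(V)$. Every step makes $V$ smaller, so this quantity is $0$ after at most $|F|$ steps. Summing over the steps gives the bound.
\end{proof}

We can now match all four upper bounds. This is our main result.

\begin{thm}\label{theorem:main}
Fix a model and $\delta>0$. There is a constant $C=C(s,\delta)$ such that for all $n\ge3$ and all $F\subseteq S_n$,
\[
(1-\delta)\,\kappa\ln|F|-Cn\ln\ln n\le\opt(F)\le\kappa\ln|F|.
\]
Moreover, $\opt(F)=\kappa\ln|F|-O(n\sqrt{\ln n}\,\ln\ln n)$, with an implied constant depending only on $s$.
\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{theorem:upper}. For the lower bounds we may assume that $n$ is large, by adjusting the constants.

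For weak reinforcement, apply Theorem~\ref{theorem:detlower} with $t=1$, or Theorem~\ref{theorem:randlower}. In both, the coefficient of $\ln|F|-\Psi(F)$ is $\kappa-O(\epsilon)$ as $\epsilon\to0$. By Theorem~\ref{theorem:pruning},
\[
\opt(F)\ge\kappa\ln|F|-O\Big(\epsilon\ln|F|+\frac{\ln(1/\epsilon)}\epsilon\,n\ln\ln n\Big).
\]
A small constant $\epsilon$ gives the first claim. Taking $\epsilon=\ln\ln n/\sqrt{\ln n}$ and using $\ln|F|\le n\ln n$ gives the second.

For strong reinforcement, we show that the adversary can imitate a single comparison. Since $\phi$ is not constant, there are $\sigma,\sigma'\in S_s$ with $\phi(\sigma)\ne\phi(\sigma')$ that differ by exchanging two consecutive values $j$ and $j+1$. Choose $F'\subseteq F$ with $|F'|\ge|F|/n^s$ on which $f^{-1}(v)$ is constant for each of the $j-1$ smallest and the $s-j-1$ largest values $v\in[n]$.

Suppose that the order of $f(x)$ and $f(y)$ is not constant on $F'$. Then $x$ and $y$ are not among the $s-2$ inputs just fixed. Together with those inputs, they can be arranged in a tuple whose pattern on $F'$ is $\sigma$ when $f(x)<f(y)$ and $\sigma'$ otherwise. The corresponding question has two possible answers on $F'$, so the learner may as well guess one of them, and then strong and weak feedback coincide.

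The adversary can therefore play on $F'$ its weak reinforcement strategy for the order model with $r=2$. For $K=2$, we have $\kappa_{\weak}=\kappa_{\strong}$ and $\kappa^{\rand}_{\weak}=\kappa^{\rand}_{\strong}$. The loss of $s\ln n$ in $\ln|F|$ is absorbed by the error terms.
\end{proof}

\begin{cor}\label{cor:price}
Fix a model, and let $F_n\subseteq S_n$ satisfy $\ln|F_n|/(n\ln\ln n)\to\infty$. Then $\opt(F_n)=(1-o(1))\kappa\ln|F_n|$. In particular,
\[
\frac{\opt_{\weak}(F_n)}{\opt_{\strong}(F_n)}\to\frac{\ln2}{\ln\frac K{K-1}}
\qquad\text{and}\qquad
\frac{\opt^{\rand}_{\weak}(F_n)}{\opt^{\rand}_{\strong}(F_n)}\to\frac{2(K-1)\ln2}{K\ln K-(K-1)\ln(K-1)}.
\]
\end{cor}

\subsection{The Order, Comparison, and Selection Models}

Following \cite{FGLS}, we mark these three models by the subscripts $<$, $\mathrm c$, and $\mathrm s$. Since $K-1<\kappa_{\weak}<K$, Corollary~\ref{cor:price} closes the gaps left in that paper for all three. The first formula below is its conjecture.

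\begin{cor}\label{cor:conjecture}
As $n\to\infty$ and then $r\to\infty$,
\begin{align*}
\opt_{\weak,<,r}(S_n)&=(1-o(1))\,r!\,n\ln n,\\
\opt_{\weak,\mathrm c,r}(S_n)&=(1-o(1))\,2^r\,n\ln n,\\
\opt_{\weak,\mathrm s,r}(S_n)&=(1-o(1))\,r\,n\ln n.
\end{align*}
The same formulas hold if $r$ and $n$ tend to infinity together with $r\le(\ln n)^{1/3}$.
\end{cor}

\begin{proof}
Only the last assertion remains. Take $\epsilon=1/\ln\ln n$ and $t=\lceil\sqrt\epsilon\,K\rceil$. Then $t/K\to0$ and $\epsilon=o(t/K)$, so $-\ln(1-t/K-\epsilon)=(1+o(1))t/K$. Also $J=O((\ln n)^{2/3}\ln\ln n)$, so $\Psi(S_n)=o(n\ln n)$ by Theorem~\ref{theorem:pruning}. Now apply Theorems~\ref{theorem:upper} and \ref{theorem:detlower}.
\end{proof}

\section{Bounds for families at the threshold}\label{section:threshold}

In this section, we show that the hypothesis of Corollary~\ref{cor:price} cannot be weakened. We work in the order model with a fixed $r\ge3$. In the family that we construct, each input has about $\ln\ln n$ bits of freedom, but the possible positions of different inputs interleave very little.

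Put $c=1/(r+1)$. The deletion method \cite{Erdos} gives graphs with $v$ vertices, $\Omega(v^{1+1/r})$ edges, and no cycle of length at most $r$. By discarding surplus edges and isolated vertices, we obtain a constant $a=a(r)\ge2$ with the following property. For each $N\ge1$, there is a simple graph $\Gamma_N$ with exactly $N$ edges, at most $aN^{1-c}$ vertices, no isolated vertex, and no cycle of length at most $r$.

\begin{dfn}
Let $D=\lfloor\ln\ln n/(2\ln(r+1))\rfloor$. We build an ordered rooted tree of depth $D$ in which each node $v$ \emph{carries} a set $X_v\subseteq[n]$. The root carries $[n]$. If $v$ has depth less than $D$, identify $X_v$ with the edge set of $\Gamma_{|X_v|}$. The children of $v$ are the vertices of this graph, in any order, and each child carries the edges incident to it.

The nodes that carry a given input $x$ form a complete binary tree $T_x$ of depth $D$. A \emph{placement} chooses a leaf of $T_x$ for each $x$. It defines a permutation by ranking the inputs according to the left-to-right order of their leaves, with ties broken by the usual order on $[n]$. Let $F_0$ be the family of all permutations obtained in this way.
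\end{dfn}

\begin{lem}\label{lemma:size}
For large $n$, we have $2^{(D-2)n}\le|F_0|\le2^{Dn}$.
\end{lem}

\begin{proof}
There are $2^{Dn}$ placements. Let $M_j$ be the number of nodes at depth $j$, and let $u_j=2^jn/M_j$ be the average number of inputs that they carry. By concavity, $M_{j+1}\le aM_ju_j^{1-c}$, so $u_{j+1}\ge u_j^c/a$. Hence
\[
\ln u_D\ge c^D\ln n-2\ln a\ge\sqrt{\ln n}-2\ln a .
\]
For large $n$ this gives $u_D\ge2^D$, that is, $M_D\le n$. A placement is determined by its permutation and the number of inputs at each leaf. There are at most $\binom{2n-1}{n}\le4^n$ choices for these numbers, which proves the lower bound.
\end{proof}

Given a set $R$ of $r$ inputs, call a node \emph{shared} if it carries at least two elements of $R$. The shared nodes form a subtree containing the root. For $x\in R$, let $j_x$ be the number of leaves of the tree formed by the shared nodes of $T_x$.

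\begin{lem}\label{lemma:shared}
For every set $R$ of $r$ inputs, $\sum_{x\in R}j_x\le2r$.
\end{lem}

\begin{proof}
For a shared node $v$, let $e(v)=|R\cap X_v|-1\ge1$. If $v$ has depth less than $D$, then the edges in $R\cap X_v$ form a forest in $\Gamma_{|X_v|}$, as there are at most $r$ of them. The shared children of $v$ are the vertices of degree at least $2$ in this forest. In a forest with $m\ge1$ edges and no isolated vertices, the sum of $\deg-1$ over the vertices is at most $m-1$. So the values of $e$ on the shared children of $v$ sum to at most $e(v)$. Since $e=r-1$ at the root, the tree of shared nodes has at most $r-1$ leaves.

Now $j_x-1$ is the number of nodes of $T_x$ whose two children in $T_x$ are both shared. A node with $i\ge1$ shared children is counted in this way for at most $i-1$ inputs $x$, because these inputs are the edges of a forest on $i$ vertices. The sum of $i-1$ over all such nodes is one less than the number of leaves in the tree of shared nodes. Thus $\sum_x(j_x-1)\le r-2$.
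\end{proof}

It follows that patterns from $F_0$ can be predicted at a cost of $O(r)$ each, rather than $\ln r!$, apart from a fixed total cost well below $\ln|F_0|$.

\begin{lem}\label{lemma:predict}
Let $f\in F_0$, let $\x_1,\x_2,\dots$ be any $r$-tuples, and put $\sigma_i=f|_{\x_i}$. There are functions $Q_i:S_r\to[0,1]$ with $\sum_\sigma Q_i(\sigma)\le1$, where $Q_i$ depends only on $\x_1,\sigma_1,\dots,\x_{i-1},\sigma_{i-1},\x_i$, such that for all $N$,
\[
\sum_{i=1}^N\ln\frac1{Q_i(\sigma_i)}\le Nr\ln16+\frac{Dn}4 .
\]
\end{lem}

\begin{proof}
A \emph{state} assigns to each input $x$ a node $v_x$ of $T_x$. Its \emph{weight} is $e^{-d/4}$, where $d$ is the sum of the depths of these nodes. A placement \emph{extends} the state if its leaf for each $x$ lies at or below $v_x$. To \emph{refine} a state at a set $R$ of $r$ inputs, move each $v_x$ with $x\in R$ down $T_x$ in all possible ways, stopping as soon as it is unshared or has depth $D$. Each placement that extends the old state extends exactly one of the new states.

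Each new state determines the pattern on $R$. Indeed, let $x,y\in R$ be distinct. If neither of $v_x,v_y$ lies at or below the other, then their left-to-right order decides the comparison. Otherwise the upper node carries both $x$ and $y$. It is then shared, so it has depth $D$. Thus $v_x=v_y$ is a leaf, and the tie-breaking rule decides.

The tree $T_x$ has at most $j_x$ shared nodes at each depth. So for each $d\ge1$, there are at most $2j_x$ ways for $v_x$ to stop after exactly $d$ steps. Moving $v_x$ therefore multiplies the total weight by at most $\max\big(1,\sum_{d\ge1}2j_xe^{-d/4}\big)\le8j_x$. By Lemma~\ref{lemma:shared} and the AM--GM inequality, refinement multiplies the total weight by at most $\prod_{x\in R}8j_x\le16^r$.

Keep a list of states, starting with the single state in which every $v_x$ is the root. At step $i$, refine every state in the list at the inputs of $\x_i$, and retain those with pattern $\sigma_i$. Let $w_i$ be the total weight after step $i$, with $w_0=1$. Define $Q_i(\sigma)$ to be the total weight of the refined states with pattern $\sigma$, divided by $16^rw_{i-1}$. Then $\sum_\sigma Q_i(\sigma)\le1$ and $\prod_{i\le N}Q_i(\sigma_i)=16^{-rN}w_N$. A placement that defines $f$ always extends some state in the list, so $w_N\ge e^{-Dn/4}$.
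\end{proof}

For $F_1\subseteq S_n$, let $F_0\oplus F_1\subseteq S_{2n}$ consist of the permutations given by $f(x)=f_0(x)$ and $f(n+x)=n+f_1(x)$ for $x\in[n]$, where $f_0\in F_0$ and $f_1\in F_1$.

\begin{thm}\label{theorem:threshold}
Let $r$ be a sufficiently large constant, and let $n$ be large in terms of $r$. Then $\ln|F_0|=\Theta(n\ln\ln n)$, and for every $F_1\subseteq S_n$ the family $F=F_0\oplus F_1$ satisfies
\[
\opt^{\rand}_{\weak}(F)\le\kappa^{\rand}_{\weak}\Big(\ln|F|-\frac12\ln|F_0|\Big)
\]
in the order model.
\end{thm}

\begin{proof}
The size of $F_0$ is given by Lemma~\ref{lemma:size}. Let $K=r!$. As in Theorem~\ref{theorem:upper}, we fix the number of rounds and a mixed strategy for the adversary. Call a round \emph{flat} if all $r$ inputs lie in $[n]$ and every pattern has conditional probability less than $r/K$. The learner guesses uniformly at random in flat rounds, and gives the most likely pattern in all other rounds.

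We divide the rounds that are not flat into two kinds. In the first kind, all inputs exceed $n$. In the second kind, which covers the rest, the guess is correct with probability at least $r/K$. This uses the fact that a tuple meeting both halves of $[2n]$ has at most $(r-1)!$ possible patterns.

Let $I_1$ and $I_2$ be the expected sums of the conditional entropies of the feedback over the two kinds of rounds. By the chain rule, $I_1+I_2\le\ln|F|$. Also $I_1\le\ln|F_1|$, since feedback of the first kind is a function of $f_1$ and the history. The expected number of mistakes in these rounds is therefore at most
\begin{equation}\label{eq:nonflat}
\lambda(1/K)I_1+\lambda(r/K)I_2\le\lambda(1/K)\ln|F_1|+\lambda(r/K)\ln|F_0|.
\end{equation}

In a flat round, the guess is correct with probability $1/K$, independently of the true pattern. Let $N$ be the number of flat rounds with a correct guess, so that the expected number of flat rounds is $K\,\EE N$. Apply Lemma~\ref{lemma:predict} to $f_0$ and the tuples of these $N$ rounds. At the start of any flat round, the history and the current tuple determine the function $Q$ that will be used if the guess is correct. By Gibbs' inequality, the conditional expectation of $\ln(1/Q(\sigma))$ for the true pattern $\sigma$ is at least the conditional entropy of $\sigma$, which is at least $\ln(K/r)$. Hence
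\[
\EE N\cdot\ln(K/r)\le\EE N\cdot r\ln16+\frac{Dn}4.
\]
For large $n$, Lemma~\ref{lemma:size} gives $Dn/4\le\frac38\ln|F_0|$. For large $r$, the expected number of flat rounds is thus at most
\begin{equation}\label{eq:flat}
\frac38\cdot\frac{K\ln|F_0|}{\ln(K/r)-r\ln16}.
\end{equation}

As $r\to\infty$, we have $\lambda(1/K)\sim K/\ln K$ and $\lambda(r/K)=o(K/\ln K)$, and the denominator in \eqref{eq:flat} is asymptotic to $\ln K$. For large $r$, the sum of \eqref{eq:nonflat} and \eqref{eq:flat} is therefore at most $\lambda(1/K)(\ln|F_1|+\frac12\ln|F_0|)$.
\end{proof}

For any constant $B$, we can choose $F_1$ of size $\lceil(\ln n)^{Bn}\rceil$. Then $\ln|F|\ge Bn\ln\ln n$, while $\opt^{\rand}_{\weak}(F)/(\kappa^{\rand}_{\weak}\ln|F|)$ stays bounded away from $1$. So the hypothesis of Corollary~\ref{cor:price} is optimal. For large fixed $s$ and small fixed $\epsilon$, so is the order $n\ln\ln n$ in Theorem~\ref{theorem:pruning}, by Theorem~\ref{theorem:randlower}.

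\begin{remark}\label{remark:superlinear}
Deterministic learners also require a superlinear threshold. Cibulka and Kyn\v cl \cite[Theorem 1.2]{CK} constructed families with $\ln|F|/n\to\infty$ in which no $4$-tuple shows all $24$ patterns. For these families, a question in the order model with $r\ge4$ has at most $\frac{23}{24}r!$ possible answers. The proof of Theorem~\ref{theorem:upper} then gives a constant strictly smaller than $\kappa_{\weak}$.
\end{remark}

\section{Bounds for pattern-avoiding permutations}\label{section:avoid}

Let $S_{n,\pi}$ be the family of permutations in $S_n$ that avoid a pattern $\pi$ of length $k\ge3$. We use the following results, which are collected in \cite[Sections 1 and 4]{Fox}. Their implied constants are absolute.
\begin{itemize}
\item The Stanley--Wilf limit $L(\pi)=\lim_n|S_{n,\pi}|^{1/n}$ exists and is finite \cite{Arratia,MT}. By a result of Valtr, $L(\pi)=\Omega(k^2)$.
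\item An $N\times N$ zero-one matrix avoiding $\pi$ has at most $c(\pi)N$ ones \cite{MT}, where $c(\pi)=O(L(\pi)^{4.5})$ \cite{Cibulka}.
\item The number of such matrices is $2^{O(c(\pi)N)}$ \cite{Klazar}.
\end{itemize}
Since $\ln|S_{n,\pi}|$ is linear in $n$, Theorem~\ref{theorem:main} gives no lower bound here. However, the pruner can skip almost all of its stages.

\begin{thm}\label{theorem:avoid}
Fix a model. As $n\to\infty$ and then $k\to\infty$, uniformly over the patterns $\pi$ of length $k$,
\[
\opt(S_{n,\pi})=(1+o(1))\,\kappa\,n\ln L(\pi).
\]
\end{thm}

\begin{proof}
Fix $s$ and $\epsilon$, and allow implied constants to depend on $J$. We show that $\Psi(S_{n,\pi})=O(n\ln\ln L(\pi))$ when $n$ is large in terms of $\pi$ and $J$. This is $o(n\ln L(\pi))$ as $k\to\infty$. The theorem then follows from Theorems~\ref{theorem:upper}, \ref{theorem:detlower}, and \ref{theorem:randlower} on letting $\epsilon\to0$. For strong reinforcement we also use \eqref{eq:monotone} and the reduction in the proof of Theorem~\ref{theorem:main}.

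Let $c_0=\max(c(\pi),2)$, and let $T=2^b$ be the least power of $2$ with $T\ge c_0^{8J}$. Suppose that $n\ge T$, and put $N=\lceil n/T\rceil\le2n/T$. For $f\in S_{n,\pi}$, let $M(f)$ be the $N\times N$ matrix whose ones are at the positions $(\lceil x/T\rceil,\lceil f(x)/T\rceil)$. This matrix avoids $\pi$. The pruner first makes $M(f)$ constant by keeping its most common value, at a cost of $1+O(c_0N)=O(n)$.

Suppose that row $i$ of this matrix has $q_i$ ones, so that $q_i\le T$ and $\sum_iq_i\le c_0N$. For each input $x$ with $\lceil x/T\rceil=i$, let $z_x(f)\in[q_i]$ be the rank of the column $\lceil f(x)/T\rceil$ among the columns of these ones. These maps are constant if $q_i=1$, and are $q_i$-ary digits otherwise. The pruner makes them constant one row at a time.

If $q_i^{4J}\le T$, it uses Lemma~\ref{lemma:digits} and pays at most $(3+\ln J)T$. These rows cost $O(n)$ in total. The number of other rows is at most $c_0NT^{-1/(4J)}\le NT^{-1/(8J)}$. In each of them, the pruner keeps the most common list of digits and pays at most $1+T\ln T$. These rows cost $O(nT^{-1/(8J)}\ln T)=O(n)$ in total.

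The current set is now resolved at scale $b=O(\ln L(\pi))$. By Theorem~\ref{theorem:pruning}, the rest of the game costs $O(n\ln\ln L(\pi))$.
\end{proof}

For the identity pattern, $L(\pi)=(k-1)^2$ \cite{Regev}. In the relative position model, Theorem~\ref{theorem:avoid} then gives $\opt_{\weak}(S_{n,\pi})=(2+o(1))n\ln k/\ln(1+1/r)$, which sharpens the bound $\Theta(rn\ln k)$ of \cite{FGLS}. For almost all patterns, Fox \cite{Fox} showed that $\ln L(\pi)=\Omega((k/\ln k)^{1/4})$. The number of mistakes per input therefore typically grows like a power of $k$, whereas the lower bound in \cite{FGLS} grows like $\ln k$.

\section{Future Work}\label{section:future}

The main question left open is the threshold for deterministic learners. By Corollary~\ref{cor:price} and Remark~\ref{remark:superlinear}, in the order model with $r\ge4$ it is superlinear in $n$ and at most of order $n\ln\ln n$. The learner of Theorem~\ref{theorem:threshold} gains from its correct guesses, and a deterministic learner can be denied these, so the two thresholds may differ.

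Corollary~\ref{cor:conjecture} allows $r$ to grow like a power of $\ln n$. Does $\opt_{\weak,<,r}(S_n)=(1-o(1))r!\,n\ln n$ hold whenever $r\to\infty$ and $r=o(n)$? For fixed $r$, is $\kappa\ln n!-\opt(S_n)=O(n)$?

Finally, the adversary of Theorem~\ref{theorem:randlower} adapts its questions to the learner's guesses. It would be interesting to know whether all large families also share one leading constant when the questions must be fixed in advance.

\end{document}
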